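\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\expect}[1]{\mathsf{E}\left[#1\right]}
\newcommand{\ent}[1]{\mathsf{h}\left(#1\right)}
\newcommand{\mi}[2]{I\left(#1\,;#2\right)}
\newcommand{\capacity}[1]{\mathsf{C}\left(#1\right)}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Barletta--Kramer Capacity Bound for Discrete-Time Wiener Phase Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The oversampled discrete-time Wiener phase noise channel, with an average power constraint and without amplitude fading, is shown to be a degraded version of two parallel real Gaussian channels. This gives a short, self-contained proof of the capacity upper bound of Barletta and Kramer. For a fixed phase noise intensity and $\lceil\SNR^\alpha\rceil$ samples per symbol, $0\le\alpha\le1$, their pre-log bound $(1+\alpha)/2$ follows from the Gaussian capacity formula. For $\alpha>0$, two uses of Gibbs' inequality also give their additive constant, with an explicit remainder.
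\end{abstract}

\section{Introduction}
\label{Sec:introduction}

The phase of a free-running oscillator or laser drifts at random, and the usual model of this drift is a Wiener process~\cite{Demir,Foschini}. At high signal-to-noise ratio (SNR) the drift limits the information that the input phase can carry. With one sample per symbol, capacity grows only as $\frac12\log(\SNR)$, \emph{i.e.}, the pre-log is $1/2$~\cite{Lapidoth,BRgap}. Ghozlan and Kramer~\cite{GK} showed that the discrete-time model supports a pre-log of $3/4$ when the number $L$ of samples per symbol grows as $\sqrt{\SNR}$.

Barletta and Kramer~\cite{BK} proved a converse for that model. If the phase drift has a fixed variance $\gamma^2>0$ per symbol and $L=\lceil\SNR^\alpha\rceil$ with $0<\alpha\le1$, then the capacity under an average power constraint satisfies
\begin{multline}\label{eq:main}
 \limsup_{\SNR\to\infty}\left\{\capacity{\SNR}-\frac{1+\alpha}{2}\log(\SNR)\right\}\\
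 \le\frac12\log\left(\frac{\pi}{e\gamma^2}\right).
\end{multline}
Their proof uses genie-aided receivers to isolate one symbol and to treat its amplitude and its phase. The amplitude term is then bounded by quoting Lapidoth's theorem on the non-coherent channel~\cite{Lapidoth}, which rests on duality and on input distributions that escape to infinity. The phase term needs an estimate of the entropy of a wrapped Gaussian variable.

Barletta and Rini later bounded the non-coherent capacity at every SNR by means of Bessel function estimates, at the cost of a larger constant~\cite{BRgap}. They also lowered the pre-log bound to $3/4$ for $\alpha>1/2$, using the I-MMSE relation and a recursion for the Fisher information~\cite{BRdof,BRowpn}.

Here we prove~\eqref{eq:main} without the non-coherent channel and without the wrapped Gaussian distribution. We observe that the entire received sequence can be generated exactly from the outputs of two real additive white Gaussian noise (AWGN) channels, each used once per symbol. After this, only data processing, subadditivity of entropy, and Gibbs' inequality~\cite{CT} are needed.

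Sec.~\ref{Sec:system} specifies the channel, and Sec.~\ref{Sec:upper} contains the complete proof. Sec.~\ref{Sec:discussion} treats the pre-log and relates the argument to earlier ones, and Sec.~\ref{Sec:conclusion} concludes. The Appendix, on which the proof of~\eqref{eq:main} does not depend, recovers the intermediate bound of~\cite{BK} for fixed $L$.

\emph{Notation:} We write $X_m^n$ for $(X_m,\ldots,X_n)$ and $(x)^+$ for $\max\{x,0\}$. The phase of a complex number $x$ is $\angle x$, with $\angle0=0$, and $j=\sqrt{-1}$. Expectation is $\expect{\cdot}$, differential entropy is $\ent{\cdot}$, and mutual information is $\mi{\cdot}{\cdot}$. Logarithms are natural. The real Gaussian law ${\cal N}(0,v)$ has entropy $\frac12\log(2\pi ev)$, and ${\cal CN}(0,1)$ is the complex law with independent ${\cal N}(0,1/2)$ real and imaginary parts.

\section{System model}
\label{Sec:system}

We use the model analyzed in~\cite{GK,BK}. It describes an integrate-and-dump receiver with unit symbol time and sampling interval $\Delta=1/L$, and it neglects the amplitude fading caused by the receive filter. For $k=1,\ldots,M$, the complex symbol $X_k$ produces the samples
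\begin{equation}\label{eq:model}
 Y_n=X_k\,e^{j\Theta_n}+W_n,\qquad n\in{\cal I}_k,
\end{equation}
where ${\cal I}_k=\{(k-1)L+1,\ldots,kL\}$ and
\begin{equation}\label{eq:wiener}
 \Theta_n=\Theta_{n-1}+N_{n-1}.
\end{equation}
The $W_n$ are independent and identically distributed (iid) ${\cal CN}(0,1)$, and the $N_n$ are iid ${\cal N}(0,\sigma^2)$ with $\sigma^2=\gamma^2/L$. The initial phase $\Theta_0$ may have any law. The quantities $X_1^M$, $\Theta_0$, $N_0^{ML-1}$, and $W_1^{ML}$ are mutually independent.

An input is admissible if
\begin{equation}\label{eq:power}
 \frac1M\sum_{k=1}^M L\,\expect{|X_k|^2}\le\SNR.
\end{equation}
The symbols need not be independent or identically distributed. Taking the supremum over admissible inputs, we set
\begin{equation}\label{eq:capacity}
 \capacity{\SNR}=\limsup_{M\to\infty}\frac1M\sup\mi{X_1^M}{Y_1^{ML}}.
\end{equation}

\section{Upper bound on capacity}
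\label{Sec:upper}

Fix $M$ and an admissible input. Let $\Psi_0=\Theta_0$, and for $n\in{\cal I}_k$ let $\Psi_n=\Theta_n+\angle X_k$ and $Z_n=W_ne^{-j\Psi_n}$. By circular symmetry, the $Z_n$ are iid ${\cal CN}(0,1)$ given any value of $(X_1^M,\Theta_0,N_0^{ML-1})$, so they are independent of this triple. We separate their in-phase average from the rest:
\begin{equation}\label{eq:split}
 U_k=\frac1{\sqrt L}\sum_{n\in{\cal I}_k}\re Z_n,\quad
 V_n=Z_n-\frac{U_k}{\sqrt L},\quad n\in{\cal I}_k.
\end{equation}
The $U_k$ are iid ${\cal N}(0,1/2)$. The vector $U_1^M$ is independent of $V_1^{ML}$, because the mean of an iid Gaussian sample is independent of the deviations from it.

Let $G_k=N_{(k-1)L}$ be the phase increment at the start of symbol $k$. Let $D_k\in[-\pi,\pi)$ equal $\angle X_k-\angle X_{k-1}$ modulo $2\pi$, with $\angle X_0=0$. The two real AWGN channels are
\begin{equation}\label{eq:AB}
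 A_k=\sqrt L\,|X_k|+U_k,\qquad B_k=D_k+G_k.
\end{equation}
Since $Y_n=e^{j\Psi_n}(|X_k|+Z_n)$, for $n\in{\cal I}_k$ we have
\begin{align}
 Y_n&=e^{j\Psi_n}\left(A_k/\sqrt L+V_n\right),\label{eq:Y}\\
 e^{j\Psi_n}&=e^{j\Psi_{n-1}}\cdot
 \begin{cases}
  e^{jB_k},&n=(k-1)L+1,\\
  e^{jN_{n-1}},&\text{otherwise}.
 \end{cases}\label{eq:Psi}
\end{align}
Collect in $S$ the variables $\Theta_0$, $V_1^{ML}$, and all phase increments other than the $G_k$. Then $X_1^M$, $U_1^M$, $G_1^M$, and $S$ are mutually independent, and \eqref{eq:Y}--\eqref{eq:Psi} express $Y_1^{ML}$ as a function of $(A_1^M,B_1^M,S)$. Thus~\eqref{eq:model} is a degraded version of~\eqref{eq:AB}, and
\begin{align}
 &\mi{X_1^M}{Y_1^{ML}}\stackrel{(a)}{\le}\mi{X_1^M}{A_1^M,B_1^M}\nonumber\\
 &\quad\stackrel{(b)}{=}\ent{A_1^M,B_1^M}-\ent{U_1^M,G_1^M}\nonumber\\
 &\quad\stackrel{(c)}{\le}\sum_{k=1}^M\big[\ent{A_k}-\ent{U_k}+\ent{B_k}-\ent{G_k}\big].\label{eq:sum}
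\end{align}
Here $(a)$ is data processing, $(b)$ holds because the noise in~\eqref{eq:AB} is additive and independent of the input, and $(c)$ uses subadditivity of entropy and independence of the noise samples. All these entropies are finite, since each variable has finite variance and contains independent Gaussian noise.

We bound the two output entropies with Gibbs' inequality
\begin{equation}\label{eq:gibbs}
 \ent{T}\le\expect{f(T)}+\log\int_{-\infty}^{\infty}e^{-f(x)}\diff x,
\end{equation}
which says that the relative entropy between the density of a real variable $T$ and the density proportional to $e^{-f}$ is nonnegative.

The \emph{amplitude channel} has a nonnegative input, so we penalize negative outputs. Put $\rho=\sqrt{\SNR+1/2}$ and $f(x)=x^2/(2\rho^2)+(-x)^+/\sqrt\rho$. By~\eqref{eq:power}, the average of $\expect{A_k^2}$ over $k$ is at most $\rho^2$. Also $(-A_k)^+\le|U_k|$ and $\expect{|U_k|}\le1$. The integral of $e^{-f}$ is $\rho\sqrt{\pi/2}$ over $x>0$, and at most $\sqrt\rho$ over $x<0$. Hence
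\begin{align}
 \frac1M\sum_{k=1}^M\ent{A_k}
 &\le\frac12+\frac1{\sqrt\rho}+\log\left(\rho\sqrt{\pi/2}+\sqrt\rho\right)\nonumber\\
 &\le\frac12\log\left(\frac{\pi e\rho^2}{2}\right)+\frac2{\sqrt\rho},\label{eq:amplitude}
\end{align}
where the second step uses $\log(a+b)\le\log(a)+b/a$.

The \emph{phase channel} has its input in $[-\pi,\pi)$, so we take $f(x)=(|x|-\pi)^+/\sqrt\sigma$. Now $(|B_k|-\pi)^+\le|G_k|$ and $\expect{|G_k|}\le\sigma$, and the integral of $e^{-f}$ is $2\pi+2\sqrt\sigma$. In the same way,
\begin{align}
 \ent{B_k}&\le\sqrt\sigma+\log\left(2\pi+2\sqrt\sigma\right)\nonumber\\
 &\le\log(2\pi)+2\sqrt\sigma.\label{eq:phase}
\end{align}

Divide~\eqref{eq:sum} by $M$ and substitute \eqref{eq:amplitude}, \eqref{eq:phase}, $\ent{U_k}=\frac12\log(\pi e)$, and $\ent{G_k}=\frac12\log(2\pi e\sigma^2)$. The result depends on neither $M$ nor the input. We have proved that, for all $\SNR\ge0$, all $\gamma>0$, and all integers $L\ge1$,
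\begin{align}
 \capacity{\SNR}&\le\frac12\log\left(\frac{\pi L\,(\SNR+1/2)}{e\gamma^2}\right)\nonumber\\
 &\quad+\frac{2}{(\SNR+1/2)^{1/4}}+2\left(\frac{\gamma^2}{L}\right)^{1/4}.\label{eq:explicit}
\end{align}
Finally, fix $\gamma$ and let $L=\lceil\SNR^\alpha\rceil$ with $\alpha>0$. As $\SNR\to\infty$, the last two terms vanish and $L(\SNR+1/2)/\SNR^{1+\alpha}\to1$. This proves~\eqref{eq:main}.\hfill$\blacksquare$

\section{Discussion}
\label{Sec:discussion}

Dividing~\eqref{eq:explicit} by $\log(\SNR)$ shows that
\begin{equation}\label{eq:prelog}
 \limsup_{\SNR\to\infty}\frac{\capacity{\SNR}}{\log(\SNR)}\le\frac{1+\alpha}{2}
\end{equation}
for fixed $\gamma$ and $L=\lceil\SNR^\alpha\rceil$, now with $\alpha=0$ included. For this conclusion one can stop at~\eqref{eq:sum}. Indeed, since $D_k^2\le\pi^2$, the Gaussian maximum-entropy bound and the concavity of the logarithm turn~\eqref{eq:sum} into a sum of two AWGN capacities:
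\begin{equation}
 \capacity{\SNR}\le\frac12\log(1+2\,\SNR)+\frac12\log\left(1+\frac{\pi^2L}{\gamma^2}\right).
\end{equation}
The pre-log in~\eqref{eq:prelog} is achievable for $0\le\alpha\le1/2$~\cite{GK,BK}. For $\alpha>1/2$ the bound of~\cite{BRdof} is smaller, and we do not reprove that result.

The main saving comes from using $A_k$ in place of a modulus. The proofs in~\cite{BK,BRgap,BRdof} arrive at the non-coherent channel $r\mapsto|r+W|$, where $r\ge0$ and $W\sim{\cal CN}(0,1)$ in our normalization. The entropy of $|r+W|$ depends on $r$. It tends to $\frac12\log(\pi e)$ as $r\to\infty$ but is smaller at $r=0$, so small inputs need separate attention. In contrast, $r+\re W$ has entropy $\frac12\log(\pi e)$ for every $r$. It may be negative, but this is paid for by the vanishing term $2/\sqrt\rho$ in~\eqref{eq:amplitude}. Moreover, $|r+W|$ is a function of $r+\re W$ and of the independent imaginary part of $W$. So~\eqref{eq:amplitude} also reproves the bound $\frac12\log(\SNR/2)+o(1)$ on the non-coherent capacity that~\cite{BK} takes from~\cite{Lapidoth}.

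There are two further savings. The differential phase $D_k$ removes the memory from the noise, so no stationarity or symmetry of the input is invoked. And because $B_k$ is not reduced modulo $2\pi$, its noise is an ordinary Gaussian variable.

Several ingredients come from earlier work.
\begin{itemize}
 \item Averaging the $L$ noise samples, and retaining only the first phase increment of each symbol, are ideas of~\cite{BK}, where they occur in two separate genie-aided bounds.
 \item For $L=1$, Khanzadi \emph{et al.}~\cite{Khanzadi} resolve the noise along and across the signal and take differences of phases. They use the amplitude plus the in-phase noise as a high-SNR approximation of the received amplitude, in order to design inputs.
 \item Inequality~\eqref{eq:gibbs} is the additive-noise case of the duality bound~\cite{LM}. Attaching tails to a maximum-entropy density on the input range is a known device for peak-limited channels~\cite{McKellips,TKB} and for channels with nonnegative inputs~\cite{LMW,MW}. We use exponential tails so that a first absolute moment of the noise suffices.
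\end{itemize}
What we add is the use of the exact representation \eqref{eq:Y}--\eqref{eq:Psi} as a converse: one data processing step reduces the whole block to real AWGN channels and keeps the constant in~\eqref{eq:main}.

\section{Conclusions}
\label{Sec:conclusion}

The oversampled channel~\eqref{eq:model} can be simulated from one real Gaussian observation of each input amplitude and one of each input phase difference. Bounding the entropies of these observations gives~\eqref{eq:explicit}, which holds under an average power constraint for every SNR and every oversampling factor. The high-SNR bound of Barletta and Kramer follows, with the same pre-log and the same constant.

\appendix[The bound for fixed $L$]

On the way to~\eqref{eq:main}, the estimates of~\cite{BK} give
\begin{equation}\label{eq:BKfixed}
 \capacity{\SNR}\le\frac12\log\left(\frac{\pi L(\SNR+1)}{e\gamma^2}\right)-g+o(1),
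\end{equation}
where $o(1)$ vanishes uniformly in $L$ as $\SNR\to\infty$ and, with $q=e^{-\pi^2/(2\sigma^2)}$,
\begin{equation*}
 -g=\frac12\erfc\left(\frac{\pi}{\sqrt2\,\sigma}\right)
 +\frac{q}{\sqrt{2\pi}\,\sigma}\left(\pi+\frac{4(\pi+\sigma^2/\pi)}{1-q^2}\right).
\end{equation*}
We show that this, too, follows from \eqref{eq:Y}--\eqref{eq:Psi}.

Let a tilde denote reduction modulo $2\pi$ into $[-\pi,\pi)$. Equation~\eqref{eq:Psi} depends on $B_k$ only through $\widetilde B_k$, and cyclic shifts preserve entropy. Hence~\eqref{eq:sum} holds with $\widetilde B_k,\widetilde G_k$ in place of $B_k,G_k$, and $\mathsf h(\widetilde B_k)\le\log(2\pi)$. If $p$ is the density of $G\sim{\cal N}(0,\sigma^2)$, then $\widetilde G$ has density $\sum_{m\in\mathbb Z}p(x+2\pi m)$ on $[-\pi,\pi)$. This sum is periodic in $x$, so a standard Bhattacharyya estimate gives
\begin{align}
 \mathsf h(G)-\mathsf h(\widetilde G)
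 &=\mathsf E\bigg[\log\bigg(1+\sum_{m\ne0}\frac{p(G+2\pi m)}{p(G)}\bigg)\bigg]\nonumber\\
 &\stackrel{(a)}{\le}\sum_{m\ne0}\int_{-\infty}^\infty\sqrt{p(x)\,p(x+2\pi m)}\diff x\nonumber\\
 &\stackrel{(b)}{=}2\sum_{m\ge1}q^{m^2}\stackrel{(c)}{\le}\frac{2q}{1-q^2}.
\end{align}
Step $(a)$ uses $\log(1+x)\le\sqrt x$ and subadditivity of the square root, $(b)$ follows by completing the square, and $(c)$ uses $m^2\ge2m-1$. The last term of~\eqref{eq:explicit} may therefore be replaced by $2q/(1-q^2)$. Since $\pi+\sigma^2/\pi\ge2\sigma$, we have
\begin{equation}
 -g\ge\frac{8}{\sqrt{2\pi}}\cdot\frac{q}{1-q^2}\ge\frac{2q}{1-q^2},
\end{equation}
and~\eqref{eq:BKfixed} holds with $2(\SNR+1/2)^{-1/4}$ as the $o(1)$ term.

\end{document}
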